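# Delay-Accelerated Consensus and Gradient Tracking over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delays in distributed optimization are normally treated as a defect to be tolerated. This paper asks how much faster a directed network can become when fixed heterogeneous delays are chosen on purpose, with the graph, the weights and the update rule unchanged. For consensus, we answer this up to constants on every strongly connected network whose self-weights are bounded away from 0 and 1. The smallest achievable time to halve the disagreement is of order $1/\gamma$, where $\gamma$ is the singular-value gap of the weight matrix. The delay-free time can be of order $1/\gamma^2$. The optimum is attained by letting some nodes delay only the share that they keep for themselves. With the same delays, push-sum gradient tracking converges linearly for smooth strongly convex costs with a step-size proportional to $\gamma$. On a directed ring of $n$ nodes, with condition number $\kappa$, this lowers its iteration count from $\Omega(\kappa n^3\log(1/\varepsilon))$ to $O(\kappa n\log(n/\varepsilon))$.

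**Highlights**

- Determining the best consensus time over all fixed delay patterns, network by network
- Constructing self-delays that accelerate unmodified gradient tracking by a factor polynomial in the network size

## 1. Introduction

Agents that optimize over a directed network usually mix their data with a column-stochastic matrix $C$. Fixed delays replace $C$ by a larger augmented matrix $\overline C$, whose extra states hold the data in transit [2]. Doostmohammadian, Kasagatta Ramesh and Aghasi [1] use this formulation to study DTAC-ADDOPT, a delayed version of the gradient-tracking method ADD-OPT [3]. Their estimates deteriorate as the delay bound grows, and they leave open how the contraction of $\overline C$ is related to that of $C$.

We study the opposite end of this relation. *Among all augmented matrices of a given $C$, how fast is the fastest, and does the optimization algorithm inherit its speed?*

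### 1.1. Problem and Contributions

The agents solve
$$
\min_z\ \sum_{i=1}^n f_i(z)
$$
over a Euclidean space. Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and denote the minimizer by $z^*$.

The analyses of delayed ADD-OPT in [1, 4] certify step-size ranges that shrink with the delay. Helpful delays have been studied by Moradian and Kia [5, 6] and by Esteki, Moradian and Kia [7]. They use a common delay, so the modes can be treated separately. In the purely delayed system of [5] with real spectrum, the rate improves by at most a factor $e$.

Larger gains are known when the network or the protocol is changed. Examples are lifted Markov chains [8, 9], momentum on undirected graphs [10], and extra links on a directed cycle [11, 12]. In particular, Feng and Gerencsér [12] obtain mixing time $n^{(k+2)/(k+1)}$ from $k$ random extra links.

Our answer involves the singular-value gap $\gamma$ of Chatterjee [13]; see also [14]. He showed that $1/\gamma$ is the time scale on which *time averages* of a Markov chain converge, although the chain itself may converge much more slowly. To our knowledge, this quantity has not been connected to the design of delays. We prove the following.

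1. For each network, the best delay pattern makes the consensus iterates themselves converge on the time scale $1/\gamma$, with no logarithmic loss (Theorem 1). Delays therefore give at most a quadratic speed-up, and at most a constant one for reversible weights.
2. The same delays let DTAC-ADDOPT use a step-size proportional to $\gamma$ (Theorem 2). For doubly stochastic weights, it then needs $O(\kappa\gamma^{-1}\log(1/(\gamma\varepsilon)))$ iterations.
3. Without delays, the algorithm can need $\Omega(\kappa\gamma^{-3}\log(1/\varepsilon))$ iterations for every step-size (Proposition 1). Hence no sharper analysis of delay-free ADD-OPT can match Theorem 2.

The mechanism is as follows. A unit of mass traverses a self-loop a random number of times, so a fixed delay on that loop causes a random wait. Such waits damp disagreement that circulates around the network. The difficulty is to damp every frequency on an arbitrary digraph without trapping mass and creating new slow modes.

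### 1.2. Applications

**Directed rings:** If each node keeps half of its value and forwards the other half, designed delays reduce the consensus time from order $n^2$ to order $n$ (Section 5).

**Directed tori:** On the $N\times N$ torus, let each node keep one half and split the rest between its upper and right neighbors in proportions $1/\sqrt2$ and $1-1/\sqrt2$. The delay-free consensus time has order $N^2$, while $1/\gamma$ has order $N^{4/3}$ [13, Theorem 2.5]. By Theorem 1, the best delays give order $N^{4/3}$.

### 1.3. Paper Organization

Section 2 sets up the model and two tools. Section 3 presents the delay design and derives both theorems from Lemma 3, which is proved in Section 4. Section 5 treats the ring, and Section 6 concludes.

### 1.4. Notations

| Symbol | Description |
|---|---|
| $C,\ \overline C$ | weight matrix and augmented matrix |
| $P,\ \overline P$ | their transposes |
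| $\boldsymbol\pi,\ \overline{\boldsymbol\pi}$ | Perron vectors of $C$ and $\overline C$ |
| $\tau_{ij}$ | delay on the link $j\to i$ |
| $\ell_i$ | self-loop duration $\tau_{ii}+1$ |
| $\gamma$ | singular-value gap |
| $\nu$ | imbalance $1/(n\min_i\pi_i)$ |
| $c,\ K$ | positive constants depending only on $a$ in Assumption 1 |

The constants $c,K$ may change from line to line. Inequalities and products of vectors are entrywise.

## 2. Preliminaries

### 2.1. Algebraic Graph Theory

The node set is $\mathcal V=\{1,\dots,n\}$, and $C_{ij}$ is the weight of the link $j\to i$.

**Assumption 1.** The matrix $C$ is irreducible and column stochastic. For some $a>0$, we have $a\le C_{ii}\le 1-a$ for all $i$.

Let $C\boldsymbol\pi=\boldsymbol\pi$ with $\sum_i\pi_i=1$. We use the dual norms
$$
\|v\|^2=\sum_i\pi_i|v_i|^2,\qquad \|x\|_*^2=\sum_i|x_i|^2/\pi_i,
$$
and write $\langle\cdot,\cdot\rangle$ for the inner product of the first. The induced norms satisfy $\|A^\top\|_*=\|A\|$ and $\|P\|=1$. Following [13], define
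$$
\gamma=\min\{\|(I-P)v\|:\ \boldsymbol\pi^\top v=0,\ \|v\|=1\}\in(0,2].
$$

### 2.2. Augmented Formulation

**Assumption 2.** Each pair with $C_{ij}>0$ carries a fixed integer delay $\tau_{ij}\ge0$. This includes the pairs $i=j$.

Models of physical latency usually set $\tau_{ii}=0$. A positive $\tau_{ii}$ is a local buffer and needs no communication.

As in [2], the augmented states are $(i,r)$ with $0\le r\le\max_j\tau_{ij}$. The state $(i,0)$ is the real node $i$, and $(i,r)$ holds the mass due to reach it in $r$ steps. With absent states read as zero,
$$
(\overline C\hat x)_{i,r}=\sum_{j:\tau_{ij}=r}C_{ij}\hat x_{j,0}+\hat x_{i,r+1},\qquad
\overline\pi_{i,r}=\sum_{j:\tau_{ij}\ge r}C_{ij}\pi_j .
$$
The matrix $\overline C$ is column stochastic and fixes $\overline{\boldsymbol\pi}>0$, and $\overline\pi_{i,0}=\pi_i$. Its transpose acts by
$$
(\overline Pv)_{j,0}=\sum_iC_{ij}v_{i,\tau_{ij}},\qquad (\overline Pv)_{i,r}=v_{i,r-1}\quad(r\ge1). \tag{1}
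$$
On augmented vectors, both norms use the weights $\overline{\boldsymbol\pi}$. Put $m=\mathbf 1^\top\overline{\boldsymbol\pi}$ and $\overline C_\infty=\overline{\boldsymbol\pi}\mathbf 1^\top/m$, and define
$$
\sigma(k)=\|\overline C^{\,k}-\overline C_\infty\|_*,\qquad T(\tau)=\min\{k:\sigma(k)\le1/2\}.
$$
Equivalently, $\sigma(k)=\|\overline P_0^{\,k}\|$, where the contraction $\overline P_0$ is the restriction of $\overline P$ to vectors of $\overline{\boldsymbol\pi}$-mean zero. The delay-free halving time is $T(0)$.

### 2.3. Discounted Random Walks

Let $X_k$ be the Markov chain with transition matrix $P$, and let $N_A=\min\{k\ge0:X_k\in A\}$. For $\lambda>0$ and $q=1/(1+\lambda)$, set
$$
G_\lambda=(\lambda I+I-P)^{-1}=q\sum_{k\ge0}q^kP^k,\qquad h_\lambda(i,A)=\mathbb E_i\,q^{N_A},
$$
with $q^\infty=0$. Then $G_\lambda\mathbf 1=\mathbf 1/\lambda$, $\boldsymbol\pi^\top G_\lambda=\boldsymbol\pi^\top/\lambda$, and $(G_\lambda)_{ij}=h_\lambda(i,\{j\})(G_\lambda)_{jj}$. Moreover,
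$$
G_\lambda=\big(I+(\lambda'-\lambda)G_\lambda\big)G_{\lambda'},\qquad \lambda\le\lambda'. \tag{2}
$$

For $A\subseteq\mathcal V$ and $0<\delta\le1/4$, define $\mathrm{Net}(A,\lambda,\delta)$ by two scans. First scan $A$ in any order, keeping $i$ if $h_\lambda(i,\text{nodes kept so far})<\delta$. Then scan the kept nodes in reverse order, starting afresh with the same rule. The survivors form the net. This adapts the semi-kernel argument of Chvátal and Lovász [15].

**Lemma 1.** *The set $S=\mathrm{Net}(A,\lambda,\delta)$ has the following properties.*

*(a) $h_\lambda(i,S)\ge\delta^2h_\lambda(i,A)$ for all $i$.*

*(b) $h_\lambda(i,S\setminus\{i\})<2\delta$ for $i\in S$.*

*(c) If $\psi=G_\lambda w$ with $w\ge0$, then $\sum_{j\in S}h_\lambda(i,\{j\})\sqrt{\psi_j}\le4\sqrt{\psi_i}$ for all $i$.*

*Proof.* Let $A'$ be the result of the first scan. Then $h_\lambda(\cdot,A')\ge\delta$ on $A$, and $h_\lambda(\cdot,S)\ge\delta$ on $A'$. The strong Markov property gives (a).

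For (b), the members of $S$ preceding $i$ contribute less than $\delta$ by the first scan. Those following $i$ contribute less than $\delta$ by the second.

For (c), let $N_1=N_S$, and let $N_{r+1}$ be the first time after $N_r$ at which the chain is in $S\setminus\{X_{N_r}\}$. By (b), $\mathbb E_iq^{N_r}\le2^{1-r}$. Since $q^k\psi(X_k)$ is a nonnegative supermartingale, $\mathbb E_i[q^{N_r}\psi(X_{N_r})]\le\psi_i$. The first visit to any member of $S$ occurs at one of the times $N_r$. By Cauchy–Schwarz, the sum in (c) is therefore at most $\sum_{r\ge1}\sqrt{2^{1-r}\psi_i}\le4\sqrt{\psi_i}$. ∎

The next lemma is a matrix form of the classical energy inequality for additive functionals.

**Lemma 2.** *If $w>0$, $W=\operatorname{diag}(w)$ and $G_\lambda w\le \beta\mathbf 1$, then $\|W^{1/2}G_\lambda W^{1/2}\|\le2\beta$.*

*Proof.* It suffices to test the adjoint on vectors $v\ge0$. Put $\phi=W^{1/2}v$ and $\chi=G_\lambda^*\phi$. The adjoint $P^*$ is stochastic, and $\chi_i^2-\chi_j^2\le2\chi_i(\chi_i-\chi_j)$. Hence $(\lambda I+I-P^*)\chi^2\le2\chi\phi$, which gives $\chi^2\le2G_\lambda^*(\chi\phi)$. Thus
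$$
\|W^{1/2}\chi\|^2=\langle w,\chi^2\rangle\le2\langle G_\lambda w,\chi\phi\rangle\le2\beta\|W^{1/2}\chi\|\,\|v\|.\qquad∎
$$

## 3. The Main Algorithm

The agents run the node-level recursion of [1] without change:
$$
\begin{aligned}
x_{k+1,i}&=\sum_jC_{ij}x_{k-\tau_{ij},j}-\alpha g_{k,i},\\
y_{k+1,i}&=\sum_jC_{ij}y_{k-\tau_{ij},j},\qquad z_{k,i}=x_{k,i}/y_{k,i},\\
g_{k+1,i}&=\sum_jC_{ij}g_{k-\tau_{ij},j}+\nabla f_i(z_{k+1,i})-\nabla f_i(z_{k,i}).
\end{aligned}\tag{3}
$$
Here $x_0$ is arbitrary, $y_0=\mathbf 1$, and $g_{0,i}=\nabla f_i(x_{0,i})$. With *empty buffers*, $x_k,y_k,g_k$ vanish for $k<0$. For doubly stochastic $C$ we also allow *filled buffers*, meaning $x_k=x_0$, $y_k=\mathbf 1$ and $g_k=0$ for $k<0$.

The delays are computed once, from $C$ alone.

> **Algorithm 1: Self-delay design**
>
> 1. Set $U=\mathrm{Net}(\mathcal V,1,a/8)$ and $\ell=\mathbf 1$.
> 2. For $t=0,1,\dots$, as long as $8^t\gamma\le a^2/512$:
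>    - Set $\lambda_t=2^t\gamma$, $\omega_t=4^t\gamma$, $B_t=\lfloor1/\omega_t\rfloor$ and $\psi^{(t)}=G_{\lambda_t}\ell$.
>    - Set $A_t=\{i\in U:\ell_i\le B_t\}$ and $S_t=\mathrm{Net}(A_t,\lambda_t,1/4)$.
>    - For each $i\in S_t$, update
> $$\ell_i\leftarrow\min\left\{B_t,\ \ell_i+\left\lfloor\frac{\sqrt{\psi^{(t)}_i/\omega_t}}{20\,(G_{\lambda_t})_{ii}}\right\rfloor\right\}.$$
> 3. Return $\tau_{ii}=\ell_i-1$, and $\tau_{ij}=0$ for $i\ne j$.

Stage $t$ damps the frequencies near $\omega_t$. For the returned delays, define
$$
\Delta(\zeta)=I-M(\zeta),\qquad M(\zeta)_{ii}=P_{ii}\zeta^{\ell_i},\qquad M(\zeta)_{ij}=P_{ij}\zeta\quad(i\ne j).
$$

**Lemma 3.** *The output of Algorithm 1 satisfies $\tau_{ii}\le1/\gamma$, $G_\gamma\ell\le(2/\gamma)\mathbf 1$, and*
$$
\|\Delta(e^{\mathrm i\omega})^{-1}\|\le\frac K{\sqrt{\gamma|\omega|}}\qquad\text{for }\ \frac\gamma{100}\le|\omega|\le\pi. \tag{4}
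$$

We defer the proof to Section 4 and first derive the main results.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Every delay pattern has $\sigma(k)\ge1-k\gamma$.*

*(b) The delays of Algorithm 1 have $\sum_i\pi_i\tau_{ii}\le1$ and $\sigma(k)\le2e^{-c\gamma k}$.*

*Consequently,*
$$
\frac1{2\gamma}\le\min_\tau T(\tau)\le\frac K\gamma .
$$

*Proof.* (a) Let $v$ attain the minimum defining $\gamma$. Extend it by $v_{i,r}=v_i$, and subtract its $\overline{\boldsymbol\pi}$-mean to obtain $\bar v$. The real nodes alone give $\|\bar v\|\ge1$, and (1) gives $\|(I-\overline P)\bar v\|=\gamma$. Telescoping yields $\|\overline P^k\bar v\|\ge\|\bar v\|-k\gamma\ge(1-k\gamma)\|\bar v\|$.

(b) Lemma 3 gives $\boldsymbol\pi^\top\ell=\gamma\boldsymbol\pi^\top G_\gamma\ell\le2$. This proves the first claim and shows that $1\le m\le2$. We next bound the resolvent of $\overline P_0$ on the unit circle.

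*Eliminating the buffers.* Suppose $(I-\zeta\overline P)v=\phi$, and let $v^0$ be the restriction of $v$ to the real nodes. By (1),
$$
v_{i,r}=\zeta^rv^0_i+\sum_{s=1}^r\zeta^{r-s}\phi_{i,s},\qquad
\Delta(\zeta)v^0=b,\qquad b_i=\phi_{i,0}+P_{ii}\sum_{s=1}^{\tau_{ii}}\zeta^{\ell_i-s}\phi_{i,s}. \tag{5}
$$
Write $\Lambda=\operatorname{diag}(\ell)$. For $\zeta=e^{\mathrm i\omega}$, Cauchy–Schwarz and $\tau_{ii}\le1/\gamma$ give
$$
\|\Lambda^{-1/2}b\|\le\|\phi\|,\qquad \|v\|\le\|\Lambda^{1/2}v^0\|+\|\phi\|/\gamma. \tag{6}
$$

*Frequencies $|\omega|\ge\gamma/100$.* Put $\lambda=10\sqrt{\gamma|\omega|}\ge\gamma$, $W=\gamma\Lambda+\lambda I$ and $R=(\lambda I+\Delta)^{-1}$. The series $R=q\sum_kq^kM^k$ shows that $|R|\le G_\lambda$ entrywise. Since $G_\lambda W\mathbf 1\le3\cdot\mathbf 1$, Lemma 2 gives $\|W^{1/2}RW^{1/2}\|\le6$. In particular, $W^{1/2}R$ and $RW^{1/2}$ have norm at most $6/\sqrt\lambda$. The identity $\Delta^{-1}=R+\lambda R^2+\lambda^2R\Delta^{-1}R$ and (4) now give
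$$
\|W^{1/2}\Delta(e^{\mathrm i\omega})^{-1}W^{1/2}\|\le42+36\lambda\|\Delta^{-1}\|\le K. \tag{7}
$$
Since $W\ge\gamma\Lambda$, it follows from (6) that $\|v\|\le K\|\phi\|/\gamma$.

*Frequencies $|\omega|\le\gamma/100$.* First take $\zeta=1$, so that $(I-P)v^0=b$. Lemma 2 gives $\|\Lambda^{1/2}G_\gamma\Lambda^{1/2}\|\le4/\gamma$, and hence $\|\Lambda^{1/2}G_\gamma b\|\le4\|\phi\|/\gamma$. Also,
$$
(I-P)(v^0-G_\gamma b)=\gamma G_\gamma b.
$$
By the definition of $\gamma$, we can subtract a constant from $v$ so that $\|v^0\|\le2\|G_\gamma b\|\le8\|\phi\|/\gamma$. The identity $v^0=G_\gamma(b+\gamma v^0)$ then gives $\|\Lambda^{1/2}v^0\|\le36\|\phi\|/\gamma$, and (6) gives $\|v\|\le37\|\phi\|/\gamma$.

Among all constant shifts of a vector, the mean-zero one has least norm. So every mean-zero $v$ satisfies $\|(I-\overline P)v\|\ge\gamma\|v\|/37$. Replacing $\zeta=1$ by $e^{\mathrm i\omega}$ loses at most $\gamma\|v\|/100$.

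*From frequency to time.* We have shown that $\|(I-\zeta\overline P_0)^{-1}\|\le K/\gamma$ for $|\zeta|=1$. In particular, $\overline P_0$ has spectral radius below one. We finish with a discrete version of Wei's cutoff argument [16].

For mean-zero $v$ and an integer $k_0\ge1$, let $w_k=\min\{k/k_0,1\}\overline P_0^{\,k}v$. The difference $w_k-\overline P_0w_{k-1}$ has norm at most $\|v\|/k_0$ for $1\le k\le k_0$, and vanishes afterwards. Parseval's identity and the monotonicity of $\|\overline P_0^{\,k}v\|$ give
$$
k_0\|\overline P_0^{\,2k_0}v\|^2\le\sum_k\|w_k\|^2\le\frac{K^2\|v\|^2}{\gamma^2k_0}.
$$
Thus $\sigma(2k_0)\le1/2$ for $k_0=\lceil2K/\gamma\rceil$. Submultiplicativity completes the proof. ∎

**Corollary 1.** *Every delay pattern has $T(\tau)\ge c\sqrt{T(0)}$. If $C_{ij}\pi_j=C_{ji}\pi_i$ for all $i,j$, then $T(\tau)\ge c\,T(0)$.*

*Proof.* Write $P=aI+(1-a)P'$, where $\|P'\|\le1$. Expanding the square gives $\|Pv\|^2\le\|v\|^2-a\|(I-P)v\|^2$, so $T(0)\le K/\gamma^2$. In the reversible case, $P$ is self-adjoint and its spectrum on mean-zero vectors lies in $[2a-1,1-\gamma]$, so $T(0)\le K/\gamma$. Now apply Theorem 1(a). ∎

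Gradient tracking passes its data through the consensus dynamics twice. It therefore needs a bound on the *square* of the resolvent, and this is where the factor $|\omega|^{-1/2}$ in (4) is used.

**Lemma 4.** *For the delays of Algorithm 1, there is $r_0=1+c\gamma$ such that*
$$
Q(\zeta):=\Delta(\zeta)^{-\top}=\frac{\boldsymbol\pi\mathbf 1^\top}{m(1-\zeta)}+H(\zeta),\qquad
(1-\zeta)Q(\zeta)^2=\frac{\boldsymbol\pi\mathbf 1^\top}{m^2(1-\zeta)}+E(\zeta),
$$
*where $H$ and $E$ are analytic and satisfy $\|H\|_*,\|E\|_*\le K/\gamma$ on $|\zeta|\le r_0$.*

*Proof.* By (5), $Q$ is the real-node block of $(I-\zeta\overline C)^{-1}$. So $H$ is that block of $\sum_k\zeta^k(\overline C^k-\overline C_\infty)$, and Theorem 1(b) bounds it. Since
$$
E=(\boldsymbol\pi\mathbf 1^\top H+H\boldsymbol\pi\mathbf 1^\top)/m+(1-\zeta)H^2,
$$
the maximum principle reduces the rest to showing $|1-\zeta|\,\|H\|_*^2\le K/\gamma$ at $\zeta=r_0e^{\mathrm i\omega}$. This is immediate for $|\omega|\le\gamma/100$.

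For larger $|\omega|$, take $W$ as in (7). For small $c$ we have $r_0^{\ell_i}-1\le2(r_0-1)\ell_i$, and therefore
$$
\|W^{-1/2}(\Delta(\zeta)-\Delta(e^{\mathrm i\omega}))W^{-1/2}\|\le3(r_0-1)/\gamma .
$$
After decreasing $c$, a Neumann series extends (7) to $\zeta$. Hence $\|Q(\zeta)\|_*\le K/\sqrt{\gamma|\omega|}$. In this range $|1-\zeta|$ is comparable to $|\omega|$, so $H$ satisfies the same bound, and the claim follows. ∎

For a vector of node values, write $|v|_n^2=\frac1n\sum_i|v_i|^2$.

**Theorem 2.** *There is $c_0=c_0(a)>0$ such that, with the delays of Algorithm 1 and any step-size*
$$
0<\alpha\le\frac{c_0\gamma}{\nu L},
$$
*the iterates (3) satisfy*
$$
|z_k-\mathbf 1z^*|_n\le\Gamma e^{-\alpha\mu k/32}
$$
*for some $\Gamma$ independent of $k$. If $C$ is doubly stochastic and the buffers are filled, then $\nu=1$ and one can take $\Gamma=KD_0/\gamma$, where*
$$
D_0=\max_i|x_{0,i}-z^*|+\max_i|\nabla f_i(z^*)|/L .
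$$

*Proof.* We use a small-gain argument, in the spirit of [17]. Replacing $x$ by $x-yz^*$, we may assume $z^*=0$. Put $d_i=\nabla f_i(0)$ and $u_{k,i}=\nabla f_i(z_{k,i})-d_i$, so that $\sum_id_i=0$.

*Decomposition.* The formal series $\mathsf x=\sum_kx_k\zeta^k$ and $\mathsf u=\sum_ku_k\zeta^k$ satisfy
$$
\mathsf x=\mathsf x^{\rm free}-\alpha\zeta Q^2d-\alpha\zeta(1-\zeta)Q^2\mathsf u,
$$
where $\mathsf x^{\rm free}$ is the real-node part of $(I-\zeta\overline C)^{-1}\hat x_0$. Since $Qd=Hd$, the first two terms have at most a simple pole in $|\zeta|\le r_0$. It lies at $1$, with residue parallel to $\boldsymbol\pi$. Write their sum as $\boldsymbol\pi p_0/(1-\zeta)+\sum_ko_k\zeta^k$.

On $|\zeta|=r_0$ we have $|1-\zeta|\ge c\gamma$. Theorem 1(b), Lemma 4, the bound on $\alpha$ and Parseval's identity therefore give
$$
|p_0|\le KZ,\qquad\sum_kr_0^{2k}\|o_k\|_*^2\le KZ^2/\gamma^2,\qquad Z:=\|\hat x_0\|_*+\|d\|_*/L. \tag{8}
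$$
Applying Lemma 4 to the third term, we obtain
$$
x_k=\boldsymbol\pi p_k+e_k+o_k,\qquad p_{k+1}=p_k-\frac\alpha{m^2}\sum_iu_{k,i},\qquad\sum_ke_k\zeta^k=-\alpha\zeta E\mathsf u .
$$

Each node has an undelayed incoming link, so $y_k>0$. By Theorem 1, $y_{k,i}=\vartheta\pi_i(1+\delta_{k,i})$ with $\delta_{k,i}\to0$. For empty buffers, $\vartheta=n/m$. For filled buffers, $\vartheta=n$ and $\delta_{k,i}=0$. Define
$$
s_k=\frac{p_k}\vartheta,\qquad e'_{k,i}=\frac{e_{k,i}}{\vartheta\pi_i},\qquad o'_{k,i}=\frac{o_{k,i}}{\vartheta\pi_i},\qquad \eta=\frac{\alpha n}{m^2\vartheta}\in[\alpha/4,\alpha].
$$
Then
$$
s_{k+1}=s_k-\frac\eta n\sum_iu_{k,i},\qquad
\xi_{k,i}:=z_{k,i}-s_k=\frac{e'_{k,i}+o'_{k,i}-\delta_{k,i}s_k}{1+\delta_{k,i}} .
$$

*Gain of the network.* Let $\rho=1-\eta\mu/4$. For small $c_0$, we have $\rho^{-1/2}\le r_0$ and $\eta\le1/(4L)$. The norms compare as $|e'_k|_n\le2\sqrt\nu\,\|e_k\|_*/n$ and $\|u_k\|_*\le n\sqrt\nu\,|u_k|_n$. Causality, Lemma 4 and Parseval's identity give, for every $N$,
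$$
\sum_{k\le N}\rho^{-k}|e'_k|_n^2\le\Theta^2\sum_{k\le N}\rho^{-k}|u_k|_n^2,\qquad\Theta=\frac{K\alpha\nu}\gamma. \tag{9}
$$
We decrease $c_0$ so that $\Theta\le1/(10L)$.

*Descent.* Strong convexity and cocoercivity give $z_{k,i}^\top u_{k,i}\ge\frac\mu2|z_{k,i}|^2+\frac1{2L}|u_{k,i}|^2$. By Young's inequality,
$$
s_k^\top u_{k,i}\ge\frac\mu4|s_k|^2+\frac1{4L}|u_{k,i}|^2-\frac{3L}2|\xi_{k,i}|^2 .
$$
Expanding the update of $s_k$ then gives
$$
|s_{k+1}|^2\le\Big(1-\frac{\eta\mu}2\Big)|s_k|^2-\frac\eta{4L}|u_k|_n^2+3\eta L|\xi_k|_n^2 .
$$
For all but finitely many $k$, we have $\max_i|\delta_{k,i}|\le1/(10\sqrt\kappa)$. For these $k$, $|\xi_k|_n^2\le4(|e'_k|_n^2+|o'_k|_n^2+|s_k|^2/(100\kappa))$, and so
$$
|s_{k+1}|^2\le\rho|s_k|^2-\frac\eta{4L}|u_k|_n^2+12\eta L\big(|e'_k|_n^2+|o'_k|_n^2\big).
$$
Multiply by $\rho^{-k}$, sum over $k\le N$, and use (9). This yields
$$
\rho^{-N}|s_{N+1}|^2+\frac\eta{8L}\sum_{k\le N}\rho^{-k}|u_k|_n^2\le\mathcal B:=|s_0|^2+12\eta L\sum_k\rho^{-k}|o'_k|_n^2+\mathcal B_0,
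$$
where $\mathcal B_0<\infty$ accounts for the exceptional indices. By (8), $\mathcal B$ is finite. Hence $|s_k|^2\le2\mathcal B\rho^k$ and $|e'_k|_n^2\le8L\Theta^2\mathcal B\rho^k/\eta$. Together with (8), this gives $|z_k|_n^2=O(\rho^k)$, and $\rho\le e^{-\alpha\mu/16}$.

With filled buffers, $\mathcal B_0=0$ and $Z\le KnD_0$. Then $\mathcal B\le KD_0^2/\gamma$ and $L\Theta^2/\eta\le K/\gamma$, which gives the stated $\Gamma$. ∎

**Remark 1.** For doubly stochastic weights, the buffer lengths average at most one per node. No links or messages are added. A different algorithm could also reach the scale $1/\gamma$ by forming time averages [13]. Here the original recursion reaches it, with one gradient evaluation and one exchange per iteration.

## 4. Frequency Damping and Proof of Lemma 3

We show in turn that the delays trap little mass, that each stage damps its own frequency band, and that the undelayed nodes damp the remaining frequencies. By complex conjugation, we may take $\omega>0$.

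**Step-I: The cost of the delays and the reach of the nets.**

Let $\ell^{(t)}$ be the vector before stage $t$, and let $\ell$ be the final vector. Its entries never decrease, and the caps $B_t$ never increase. Hence $\tau_{ii}\le1/\gamma$ for all $i$, and $\ell_i\le B_t$ for $i\in S_t$.

By Lemma 1(c) and $\psi^{(t)}\ge\mathbf 1/\lambda_t$,
$$
G_{\lambda_t}(\ell^{(t+1)}-\ell^{(t)})\le\tfrac15\sqrt{\psi^{(t)}/\omega_t}\le\tfrac15\,2^{-t/2}\,G_{\lambda_t}\ell^{(t)} .
$$
By (2), the inequality between the outer terms also holds with $\lambda_t$ replaced by any $\lambda\le\lambda_t$. Since $\sum_{t\ge0}2^{-t/2}/5<\ln2$, multiplying over the stages gives
$$
G_\gamma\ell\le(2/\gamma)\mathbf 1,\qquad G_{\lambda_t}\ell\le2\psi^{(t)} . \tag{10}
$$

Next put $b_0=a^2/128$. Lemma 1(a) gives $G_1\mathbf 1_U\ge\frac12h_1(\cdot,U)\ge b_0\mathbf 1$. By (2), $G_{\lambda_t}\mathbf 1_U\ge(b_0/\lambda_t)\mathbf 1$. Nodes of $U\setminus A_t$ have $\ell_i>1/\omega_t$, so the stopping rule and (10) give
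$$
G_{\lambda_t}\mathbf 1_{U\setminus A_t}\le\omega_tG_\gamma\ell\le2\cdot4^t\,\mathbf 1\le\frac{b_0}{2\lambda_t}\mathbf 1 .
$$
It follows that $h_{\lambda_t}(i,A_t)\ge\lambda_t(G_{\lambda_t}\mathbf 1_{A_t})_i\ge b_0/2$. By Lemma 1(a),
$$
h_{\lambda_t}(i,S_t)\ge b_0/32\qquad\text{for all }i. \tag{11}
$$

**Step-II: Frequencies $\omega\in[\omega_t/100,\omega_t]$.**

Write $\lambda=\lambda_t$, $q=1/(1+\lambda)$, $G=G_\lambda$, $\psi=G\ell$ and $R=(\lambda I+\Delta(e^{\mathrm i\omega}))^{-1}$. We first show that
$$
|R_{ii}|\le(1-c)G_{ii}\qquad\text{for }i\in S_t. \tag{12}
$$

Give the self-loop at $j$ duration $\ell_j$, and give every other step duration one. Let $N^+$ and $D$ be the number of steps and the total duration of the first return to $i$. Decomposing closed paths into returns gives
$$
R_{ii}=\frac q{1-\mathbb E_i[q^{N^+}e^{\mathrm i\omega D}]},\qquad G_{ii}=\frac q{1-\mathbb E_iq^{N^+}} .
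$$
Define the finite measure $\mathsf m(\cdot)=G_{ii}\,\mathbb E_i[q^{N^+-1};D\in\cdot\,]$. Then
$$
\frac{G_{ii}}{R_{ii}}=1+\mathsf A-\mathrm i\mathsf B,\qquad
\mathsf A=\int(1-\cos\omega D)\,d\mathsf m,\qquad\mathsf B=\int\sin\omega D\,d\mathsf m .
$$
The same decomposition gives
$$
\int D\,d\mathsf m\le G_{ii}\,\mathbb E_i\sum_{k<N^+}q^k\ell(X_k)=\psi_i ,
$$
so $\mathsf m(\omega D>\pi)\le\omega\psi_i/\pi$.

Put $\theta=\omega\ell_i\le1$. The self-loop gives $\mathsf m$ mass at least $aG_{ii}$ at $D=\ell_i$. The sine is negative only where $\omega D>\pi$. On that set we apply Cauchy–Schwarz and $\sin^2\le2(1-\cos)$. This yields
$$
\mathsf A\ge\frac a4G_{ii}\theta^2,\qquad\mathsf B\ge\frac a2G_{ii}\theta-\sqrt{\mathsf A\,\omega\psi_i}. \tag{13}
$$
There are two cases.

- If stage $t$ set $\ell_i=B_t$, then $\theta\ge1/200$. Since $G_{ii}\ge1/2$, (13) gives $\mathsf A\ge c$.
- Otherwise $\ell_iG_{ii}\ge\frac1{20}\sqrt{\psi_i^{(t)}/\omega_t}$, and (10) gives $G_{ii}\theta\ge\sqrt{\omega\psi_i}/300$. Then $\mathsf B\ge\sqrt{\omega\psi_i}\,(a/600-\sqrt{\mathsf A})$. Since $\omega\psi_i\ge\omega/\lambda\ge1/100$, either $\mathsf A\ge c$ or $\mathsf B\ge c$.

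As $\mathsf A\ge0$, both cases prove (12).

Now expand $R_{i'j}$ as a sum over paths. Split each path that meets $S_t$ at its first visit to $S_t$, say at node $i$, and at its last visit to that same node. The middle pieces sum to $R_{ii}$. Apply (12) to them, and bound all other weights by their absolute values:
$$
|R_{i'j}|\le G_{i'j}-c\sum_{i\in S_t}\mathbb E_{i'}\big[q^{N_{S_t}};X_{N_{S_t}}=i\big]\,G_{ij}.
$$
By (11), $\sum_j|R_{i'j}|\le(1-c)/\lambda$. Also $\sum_{i'}\pi_{i'}|R_{i'j}|\le\pi_j/\lambda$. The Schur test gives $\|\lambda R\|\le\sqrt{1-c}$. Since $\Delta=R^{-1}(I-\lambda R)$,
$$
\|\Delta^{-1}\|\le K/\lambda_t=K/\sqrt{\gamma\omega_t}\le K/\sqrt{\gamma\omega}.
$$

**Step-III: The remaining frequencies.**

If the last stage is $J$, the bands cover $[\gamma/100,\omega_J]$. The stopping rule gives $\omega_J^3=(8^J\gamma)^2\gamma\ge c\gamma$. If there is no stage, then $\gamma\ge c$. In both cases, every remaining $\omega\in[\gamma/100,\pi]$ satisfies $\omega^3\ge c\gamma$.

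Let $\zeta=e^{\mathrm i\omega}$. Stationarity of $\boldsymbol\pi$ gives
$$
\mathcal E:=\operatorname{Re}\langle v,\Delta v\rangle=\frac12\sum_{i\ne j}\pi_iP_{ij}|v_i-\zeta v_j|^2+\frac12\sum_i\pi_iP_{ii}|1-\zeta^{\ell_i}|^2|v_i|^2 .
$$
Nodes outside $U$ have $\ell_i=1$, so $\sum_{i\notin U}\pi_i|v_i|^2\le K\mathcal E/\omega^2$.

For $i\in U$, Lemma 1(b) gives $\frac12\sum_{j\in U\setminus\{i\}}P_{ij}<a/4$. Since $P_{ii}\le1-a$, we have $\sum_{j\notin U}P_{ij}\ge a/2$. Using $|v_i|^2\le2|v_i-\zeta v_j|^2+2|v_j|^2$, we obtain
$$
\frac a2\sum_{i\in U}\pi_i|v_i|^2\le4\mathcal E+2\sum_{j\notin U}\pi_j|v_j|^2 .
$$
Thus $\|v\|^2\le K\mathcal E/\omega^2\le K\|v\|\,\|\Delta v\|/\omega^2$. Therefore $\|\Delta^{-1}\|\le K/\omega^2\le K/\sqrt{\gamma\omega}$. Together with (10) and Step-II, this proves Lemma 3. ∎

## 5. Academic Example

Consider the directed ring with $C_{ii}=C_{i+1,i}=1/2$ and $n\ge13$. The matrix is normal, with eigenvalues $(1+e^{2\pi\mathrm ij/n})/2$, so $\gamma=\sin(\pi/n)$.

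**Proposition 1.** *On this ring, the following hold with absolute constants.*

*(a) With the delays of Algorithm 1, $T(\tau)\le Kn$. With filled buffers and $\alpha=c_0\gamma/L$, the error of (3) is at most $\varepsilon D_0$ after $K\kappa n\log(n/\varepsilon)$ iterations, for every $\varepsilon\in(0,1)$.*

*(b) Without self-delays, $T(\tau)\ge n^2/80$ for every choice of link delays.*

*(c) Without any delays, let $f_i(z)=\frac12(Lz_1^2+\mu z_2^2)$ on $\mathbb R^2$. If (3) converges from every $x_0$, then $\alpha L\le5\gamma^3$. In that case, some $x_0$ needs at least $c\kappa n^3\log(1/\varepsilon)$ iterations to reach error $\varepsilon D_0$.*

*Proof.* Part (a) follows from Theorems 1 and 2.

(b) Let $D_j=\tau_{j+1,j}+1$. By continuity, some $\omega\in(0,2\pi/n]$ solves
$$
\omega\sum_jD_j-n\arg(2-e^{\mathrm i\omega})=2\pi .
$$
With $\zeta=e^{\mathrm i\omega}$, we can therefore choose unimodular $v_j$ such that $(2-\zeta)v_j$ and $\zeta^{D_j}v_{j+1}$ have the same argument for every $j$. Set $v_{i,r}=\zeta^rv_i$ and $\epsilon=|1-\zeta|\le2\pi/n$.

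Every entry of $(I-\zeta\overline P)v$ has modulus at most $(|2-\zeta|-1)/2\le\epsilon^2/2$. Taking means shows that the mean of $v$ has modulus at most $\epsilon/2$. Hence
$$
\sigma(k)\ge1-k\epsilon^2/2-\epsilon/2\ge3/4-2\pi^2k/n^2,
$$
which proves (b).

(c) Put $\beta=\alpha L$, $p=\gamma^2\le1/4$ and $\lambda=(1+e^{2\pi\mathrm i/n})/2=1-p+\mathrm i\sqrt{p(1-p)}$. In the first coordinate, the mode $\lambda$ has characteristic polynomial
$$
(w-\lambda)^2+\beta(w-1)=w^2+b_1w+b_2,\qquad b_1=\beta-2\lambda,\quad b_2=\lambda^2-\beta .
$$
The initialization gives $x_1=(\lambda-\beta)x_0$ in this mode. Since $\lambda-\beta$ is not a root, both roots are excited, and convergence puts both in the unit disc.

The Schur–Cohn condition then gives $|\bar b_1b_2-b_1|\le A:=1-|b_2|^2$. Direct expansion shows that $A\le2(p+\beta)$ and
$$
\bar b_1b_2-b_1=A-F+2\mathrm ip\sqrt{p(1-p)}\,(1-\beta),\qquad F=p(p-\beta+2\beta p).
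$$
Thus $F\ge0$, which gives $\beta\le2p$. Moreover $4p^3(1-p)(1-\beta)^2\le2AF$, so
$$
p^2(1-5p)\le p^2(1-p)(1-\beta)^2\le p^2-\beta^2+2\beta p(p+\beta)\le p^2-\beta^2+12p^3 .
$$
Hence $\beta^2\le17p^3$, and $\alpha L\le5\gamma^3$. Starting from $x_{0,i}=(0,1)$, the error is exactly $(1-\alpha\mu)^k\ge(1-5\gamma^3/\kappa)^k$. ∎

Parts (a) and (b) show that the quadratic speed-up allowed by Corollary 1 is attained. They also show that Theorem 1(b) cannot be achieved with link delays alone.

## 6. Conclusions and Future Works

Under Assumption 1, the fastest augmented matrix of a network halves disagreement in order $1/\gamma$ steps. Local buffers attain this optimum, and they give unmodified push-sum gradient tracking a convergence rate proportional to $\gamma$.

The design is centralized, it assumes that the links themselves are undelayed, and its constants are far from optimized. The network-by-network lower bound concerns consensus only. We do not claim that the dependence of Theorem 2 on $\kappa$ or $\nu$ is optimal, and its prefactor is quantified only for doubly stochastic weights. Distributed selection of the buffers, and their best choice on top of given link delays, remain open.
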